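# Split generalized equilibrium and common fixed point problems with corrupted evaluations: strong convergence and optimal residual rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article concerns the split generalized equilibrium problem with multiple output sets, coupled with the common fixed point problem for countably many multivalued demicontractive mappings in a real Hilbert space. In every round of evaluations, up to $q$ constraints may return arbitrary vectors. The bound $q$ is known, but the corrupted constraints are unknown and may change from round to round. Under standard monotonicity, demiclosedness and endpoint assumptions, a branching viscosity method converges strongly to the viscosity solution, provided that deleting any $2q$ constraints leaves this solution unchanged. The condition is automatic for $q=0$, and no method that succeeds whenever it holds can succeed on a problem where it fails. For $q\ge1$, all but $2q$ of the inspected constraints have residual $O(\sqrt{\log(q+1)/\log K})$ after $K$ rounds. In infinite dimension and for large $K$, this order is optimal for deterministic methods, and its dependence on $K$ is optimal for randomized ones. Without the condition, a second method converges strongly to a point that violates at most $2q$ constraints.

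**Keywords:** split generalized equilibrium problem, multivalued demicontractive mapping, viscosity approximation, adversarial corruption, strong convergence

**MSC 2020:** 47H09, 47J25, 65K15, 68Q17

## 1 Introduction

Let $A$ be a bounded linear operator between real Hilbert spaces. Given closed convex sets $C$ and $Q$, the split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Kazmi and Rizvi [2] took for these sets the solution sets of generalized equilibrium problems,
$$\mathrm{GEP}(F,\phi)=\{x\in C:\ F(x,y)+\phi(x,y)\ge0\ \ \forall y\in C\},$$
and Reich and Tuyen [3] studied split problems with several output spaces.

Godwin, Mewomo and Alakoya [4] combined the two models with fixed point constraints. With $A_0=I$, their problem is to find a point of
$$\Gamma=\bigcap_{j\ge1}\mathrm{Fix}(S_j)\ \cap\ \bigcap_{i=0}^{N}A_i^{-1}\big(\mathrm{GEP}(F_i,\phi_i)\big),\tag{1}$$
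where the $S_j$ are multivalued demicontractive mappings. For a contraction $g$, they proved in [4, Theorem 4.3] that a self-adaptive iteration converges strongly to the *viscosity solution* $\hat x=P_\Gamma g(\hat x)$. Related work includes inertial methods for multiple output sets [5,6] and hybrid methods for countable families of equilibrium problems [7].

These theorems rely on every constraint being evaluated correctly. The iteration of [4] averages the vectors returned by the constraints, so a single false vector can send it anywhere.

Gross errors have been studied mainly in finite dimension. Gupta and Vaidya [8] showed that exact distributed minimization with $q$ faulty agents is governed by a $2q$-redundancy condition. Their general procedure has access to entire cost functions, while their gradient method needs further quantitative assumptions. Zhu et al. [9] treated convex sets with a singleton intersection under conditions on both redundancy and set regularity. Quantile Kaczmarz methods [10,11] solve corrupted linear systems under random-matrix or singular-value assumptions, also when the corruption varies in time [12]. Faults that move between agents go back to Ostrovsky and Yung [13].

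We extend the convergence theorem of [4] from $q=0$ to any number $q$ of false vectors per round. The contributions are as follows.

1. We obtain strong convergence to the same point $\hat x$ when it is unaffected by the deletion of $2q$ constraints (Theorem 4.5). No error bound, compactness or finite dimensionality is required. The set $\Gamma$ need not be a singleton, and it may change under such deletions.
2. Under the endpoint condition, this hypothesis is necessary for each individual problem (Theorem 4.8).
3. We determine the optimal worst-case residual rate (Corollary 4.6 and Theorem 4.9). One moving fault slows the rate from $K^{-1/2}$ to $(\log K)^{-1/2}$, whereas faults that stay in place allow a polynomial rate (Corollary 4.7).
4. With no redundancy, and assuming only that some point violates at most $s$ constraints, we obtain strong convergence to a point that violates at most $2q+s$ of them. This number is best possible (Theorem 4.10).

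We know of no earlier strong convergence theorem in this fault model without a regularity assumption.

Section 2 collects the tools. The algorithms are stated in Section 3 and analyzed in Section 4. Sections 5 and 6 contain an application and examples, and Section 7 concludes.

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$, and logarithms are natural. For a nonempty closed convex subset $C$ of a real Hilbert space $H$, the projection $z=P_Cu$ is the unique point of $C$ with $\langle u-z,y-z\rangle\le0$ for all $y\in C$. Consequently,
$$\|y-z\|^2\le\|y-u\|^2-\|z-u\|^2\qquad\forall y\in C.\tag{2}$$

Let $CB(H)$ be the family of nonempty closed bounded subsets of $H$, with the Hausdorff metric $\mathcal H$. A mapping $S:H\to CB(H)$ with $\mathrm{Fix}(S)=\{p:p\in Sp\}\ne\emptyset$ is *$k$-demicontractive*, where $k\in[0,1)$, if
$$\mathcal H(Sx,Sp)^2\le\|x-p\|^2+k\operatorname{dist}(x,Sx)^2\qquad\forall x\in H,\ p\in\mathrm{Fix}(S).$$
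We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $\operatorname{dist}(x_n,Sx_n)\to0$ imply $x\in Sx$.

**Assumption 2.1.** The set $C$ is nonempty, closed and convex, and $\Theta=F+\phi:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

- (B1) $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$;
- (B2) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (B3) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

These properties follow from the hypotheses under which the resolvent is used in [4].

**Lemma 2.2** ([14]). *Under Assumption 2.1, for each $r>0$ and $x\in H$ there is a unique $Tx\in C$ such that*
$$\Theta(Tx,y)+\tfrac1r\langle y-Tx,Tx-x\rangle\ge0\qquad\forall y\in C.$$
*The resolvent $T$ is firmly nonexpansive and $\mathrm{Fix}(T)=\mathrm{GEP}(F,\phi)$. In particular, $\langle x-Tx,x-p\rangle\ge\|x-Tx\|^2$ for $p\in\mathrm{Fix}(T)$.*

**Lemma 2.3** (Browder; see [15]). *If $T:H\to H$ is nonexpansive, then $I-T$ is demiclosed at zero.*

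**Lemma 2.4** ([16]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 2.5** ([17]). *If $Z_1,\dots,Z_m$ are independent centered random variables, each with values in an interval of length $c$, then $\mathbb P(\sum Z_b\ge t)\le\exp(-2t^2/(mc^2))$ for $t>0$.*

## 3 Main results

The following setting is used throughout. The index $i$ runs over $0,\dots,N$ or over all nonnegative integers. Each $A_i:H\to H_i$ is bounded and linear, with $H_0=H$ and $A_0=I$. Each triple $(C_i,F_i,\phi_i)$ satisfies Assumption 2.1 in $H_i$, and $T_i$ is its resolvent for some fixed parameter. Each $S_j:H\to CB(H)$ is $k_j$-demicontractive, with $I-S_j$ demiclosed at zero. We allow $\sup_jk_j=1$.

Enumerate the sets intersected in (1) as $\Gamma_1,\Gamma_2,\dots$. We call them the *constraints* and assume that each is nonempty. Put
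$$\Gamma^{(m)}=\{x\in H:\ x\notin\Gamma_\ell\text{ for at most }m\text{ indices }\ell\}.$$
The *endpoint condition* holds at a point $p$ if $S_jp=\{p\}$ whenever $p\in S_jp$. It is automatic for single-valued mappings.

Each constraint has a set $D_\ell(x)$ of *corrections* at $x$. If $\Gamma_\ell=\mathrm{Fix}(S_j)$, let
$$D_\ell(x)=\Big\{\tfrac{1-k_j}{2}(x-z):\ z\in S_jx\Big\}.$$
If $\Gamma_\ell=A_i^{-1}(\mathrm{GEP}(F_i,\phi_i))$, we use the step size of López et al. [18] and let
$$D_\ell(x)=\Big\{\frac{\|y\|^2}{\|A_i^*y\|^2}A_i^*y\Big\},\qquad y=(I-T_i)A_ix,$$
with $D_\ell(x)=\{0\}$ when $A_i^*y=0$. The *residual* of the constraint is $r_\ell(x)=\inf\{\|d\|:d\in D_\ell(x)\}$.

A method has access to the constraints only through *rounds*. In a round it chooses a point $x$ and finitely many indices, and receives a vector $d_\ell\in H$, called a *report*, for each chosen index. The report is *correct* if $d_\ell\in D_\ell(x)$ and *false* otherwise. **At most $q$ reports in each round are false.** Their positions and values may depend on the problem, the method and the whole history.

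For the first algorithm, assume that
$$\Gamma\ne\emptyset\quad\text{and the endpoint condition holds at every point of }\Gamma.\tag{3}$$
Then $\Gamma$ is closed and convex by Lemma 4.1 below. Let $g:H\to H$ be a $\rho$-contraction, $\rho\in[0,1)$, which the method evaluates exactly. Let $\hat x$ be the unique fixed point of $P_\Gamma g$.

**Definition 3.1.** The solution $\hat x$ is *$m$-stable* if
$$\langle g(\hat x)-\hat x,\ y-\hat x\rangle\le0\qquad\forall y\in\Gamma^{(m)}.\tag{4}$$

Every viscosity solution is $0$-stable. If the endpoint condition holds everywhere, then (4) says exactly that deleting any $m$ constraints leaves the viscosity solution unchanged. It is thus an analogue of the redundancy condition of [8].

Put $G=I-g$ and
$$\psi(x,y)=\langle Gx+Gy,\ x-y\rangle.$$
The algorithm builds a tree whose nodes are labelled by points of $H$. We denote a node by its label, but keep nodes with equal labels distinct.

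**Algorithm 3.2.**

**Step 0:** Choose $x_0\in H$ and $\kappa>0$. Level $0$ is $X_0=\{x_0\}$. Carry out Steps 1 and 2 for $n=0,1,\dots$.

**Step 1:** For each $x\in X_n$, perform one round at $x$ with indices $1,\dots,m_n$. Let $d^1,\dots,d^{q+1}$ be the $q+1$ longest reports in order of nonincreasing norm, and record $e(x)=\|d^{q+1}\|$.

**Step 2:** Give $x$ the children
$$\alpha_ng(x)+\delta_nx+\mu_n(x-d^h),\qquad h=1,\dots,q+1.$$
These children, for all $x\in X_n$, form $X_{n+1}$.

**Step 3:** For $n\ge1$, once level $2n-1$ has been processed, put
$$\Lambda_n=1+\sum_{k=n}^{2n-1}\alpha_k,\qquad W_n=X_n\cup\dots\cup X_{2n-1},$$
$$L_n=\Big\{x\in W_n:\ e(x)\le\max\big\{\kappa\sqrt{\Lambda_n/n},\ \min_{W_n}e\big\}\Big\},$$
and output
$$w_n\in\operatorname*{argmin}_{x\in L_n}\ \max_{y\in L_n}\psi(x,y).\tag{5}$$

The parameters are subject to the following conditions:

- (A1) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\delta_n\ge0$, $\mu_n\ge\mu>0$ and $\alpha_n+\delta_n+\mu_n=1$;
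- (A2) the integers $m_n\ge q+1$ are nondecreasing and tend to infinity.

The second algorithm needs neither (3) nor (4).

**Algorithm 3.3.**

**Step 0:** Choose $u\in H$, $\sigma>0$, an integer $s\ge0$ and integers $m_k\ge q+s+1$ tending to infinity. Put $\sigma_k=2^{-k-1}\sigma$. Each node $t$ carries a polyhedron $\Pi_t$ and the value $v(t)=\operatorname{dist}(u,\Pi_t)^2\in[0,\infty]$. If $\Pi_t\ne\emptyset$, let $x_t=P_{\Pi_t}u$. Start with a root whose polyhedron is $H$, and carry out Steps 1 and 2 for $n=0,1,\dots$.

**Step 1:** Let $V_n(t)$ be the least value of a current leaf in the subtree rooted at $t$. Descend from the root, moving from an internal node $t$ of depth $k$ to its first child $c$ such that
$$V_n(c)\le\sigma_k\lceil V_n(t)/\sigma_k\rceil.\tag{6}$$
Let $t_n$ be the leaf reached, and output $w_n=x_{t_n}$.

**Step 2:** Perform one round at $w_n$ with indices $1,\dots,m_k$, where $k$ is the depth of $t_n$. For each of the $q+s+1$ longest reports $d$, attach to $t_n$ a child with polyhedron
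$$\Pi_{t_n}\cap\{y:\ \langle d,w_n-y\rangle\ge\|d\|^2\}.$$
The order of the children is fixed when they are created.

**Remark 3.4.**

- Neither algorithm uses $\rho$ or the norms $\|A_i\|$, and every round involves finitely many constraints.
- Each branch of Algorithm 3.2 is a viscosity iteration in the sense of Moudafi [19]. Branching over constraints is familiar from optimization with few violated constraints [20]. Rule (5) is reminiscent of selection by pairwise comparisons in density estimation [21]. It finds a point close to an uncorrupted branch without identifying that branch.
- Each branch of Algorithm 3.3 is a shrinking projection iteration [22]. The rounding in (6) makes every choice change only finitely often, an idea modelled on the proof of the low basis theorem [23].

## 4 Convergence analysis

### 4.1 Strong convergence to the viscosity solution

We begin with the properties of the corrections.

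**Lemma 4.1.**

(i) *If $p\in\Gamma_\ell$ and the endpoint condition holds at $p$, then*
$$\langle d,x-p\rangle\ge\|d\|^2\qquad\forall x\in H,\ d\in D_\ell(x).\tag{7}$$

(ii) *If $x_n\rightharpoonup x$ and $r_\ell(x_n)\to0$, then $x\in\Gamma_\ell$.*

(iii) *An intersection of constraints on which the endpoint condition holds is closed and convex.*

*Proof.* Consider an equilibrium constraint and put $y=(I-T_i)A_ix$. For $p\in\Gamma_\ell$, Lemma 2.2 gives $\langle A_i^*y,x-p\rangle\ge\|y\|^2$, which implies (7). Since $\Gamma_\ell\neq\emptyset$, it also shows that $A_i^*y=0$ only if $y=0$. Hence
$$\|(I-T_i)A_ix\|\le\|A_i\|\,r_\ell(x),$$
and (ii) follows from Lemma 2.3 and the weak continuity of $A_i$.

Next consider a fixed point constraint. If $S_jp=\{p\}$ and $z\in S_jx$, then
$$\|z-p\|^2\le\mathcal H(S_jx,\{p\})^2\le\|x-p\|^2+k_j\|x-z\|^2.$$
Expanding the left side gives $2\langle x-z,x-p\rangle\ge(1-k_j)\|x-z\|^2$, which is (7). Assertion (ii) follows from $r_\ell(x)=\frac{1-k_j}{2}\operatorname{dist}(x,S_jx)$ and demiclosedness.

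Finally, if a point $p$ satisfies all the inequalities (7) for a given $\ell$, the choice $x=p$ gives $r_\ell(p)=0$, so $p\in\Gamma_\ell$ by (ii). The intersection in (iii) is therefore the solution set of a family of continuous affine inequalities. □

**Lemma 4.2.** *Let $s\ge0$. Suppose that rounds are performed at points $y_k\rightharpoonup y$, that each index is included in all but finitely many of them, and that the $(q+s+1)$-th largest norm of the reports tends to zero. Then $y\in\Gamma^{(2q+s)}$.*

*Proof.* Suppose that $y$ violates $2q+s+1$ constraints. In each sufficiently late round, one of these constraints has a report that is neither false nor among the $q+s$ longest. Along a subsequence this is the same constraint $\ell$. Then $r_\ell(y_k)\to0$ along that subsequence, and Lemma 4.1(ii) gives $y\in\Gamma_\ell$, a contradiction. □

For the next two lemmas, assume (3), (A1) and (A2). At every node of Algorithm 3.2, one of $d^1,\dots,d^{q+1}$ is correct. The tree therefore contains a *clean branch*
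$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)x_n-\mu_nd_n,\qquad x_n\in X_n,\tag{8}$$
in which $d_n$ is a correct report at $x_n$ and $\|d_n\|\ge e(x_n)$. Fix such a branch and write
$$a_n=\|x_n-\hat x\|^2,\qquad R=\max\Big\{\|x_0-\hat x\|,\ \frac{\|g(\hat x)-\hat x\|}{1-\rho}\Big\}.$$

**Lemma 4.3.** *For every $n$ we have $a_n\le R^2$ and*
$$a_{n+1}\le a_n+\alpha_nR^2-\mu\|d_n\|^2,\tag{9}$$
$$a_{n+1}\le\big(1-(1-\rho)\alpha_n\big)a_n-\mu\|d_n\|^2+2\alpha_n\langle g(\hat x)-\hat x,x_{n+1}-\hat x\rangle.\tag{10}$$

*Proof.* Put $\lambda_n=\mu_n/(1-\alpha_n)\in(0,1]$ and $v_n=x_n-\lambda_nd_n$, so that $x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)v_n$. By (7),
$$\|v_n-\hat x\|^2\le a_n-\lambda_n(2-\lambda_n)\|d_n\|^2\le a_n-\lambda_n\|d_n\|^2.$$
If $a_n\le R^2$, then $\|g(x_n)-\hat x\|\le\rho R+(1-\rho)R=R$. Convexity of the squared norm gives
$$a_{n+1}\le\alpha_nR^2+(1-\alpha_n)a_n-\mu_n\|d_n\|^2.$$
This proves $a_n\le R^2$ by induction, and it proves (9).

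For (10), apply $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ with
$$a=\alpha_n(g(x_n)-g(\hat x))+(1-\alpha_n)(v_n-\hat x),\qquad b=\alpha_n(g(\hat x)-\hat x),$$
and note that $\|a\|^2\le\alpha_n\rho^2a_n+(1-\alpha_n)a_n-\mu_n\|d_n\|^2$. □

**Lemma 4.4.** *If $\hat x$ is $2q$-stable, then $x_n\to\hat x$, and $L_n$ contains a node of the clean branch for all large $n$.*

*Proof.* Put
$$b_n=2\langle g(\hat x)-\hat x,x_{n+1}-\hat x\rangle-\mu\|d_n\|^2/\alpha_n.$$
Suppose that $b_{n_k}\ge c>0$ along a subsequence. Since the branch is bounded, $\|d_{n_k}\|^2=O(\alpha_{n_k})$. Thus $e(x_{n_k})\to0$, and $x_{n_k+1}-x_{n_k}\to0$ by (8). Pass to a further subsequence with $x_{n_k}\rightharpoonup y$. Lemma 4.2 gives $y\in\Gamma^{(2q)}$, so (4) yields $\limsup b_{n_k}\le0$, a contradiction.

Hence $\limsup b_n\le0$, and (10) together with Lemma 2.4 gives $a_n\to0$. Summing (10), we now find
$$\mu\sum_{k=n}^{2n-1}\|d_k\|^2\le a_n+2\|g(\hat x)-\hat x\|\sum_{k=n}^{2n-1}\alpha_k\sqrt{a_{k+1}}=o(\Lambda_n).$$
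For large $n$, some $k\in[n,2n-1]$ therefore satisfies $e(x_k)\le\|d_k\|\le\kappa\sqrt{\Lambda_n/n}$. □

We can now prove the main theorem.

**Theorem 4.5.** *Assume (3), (A1) and (A2), and let $\{w_n\}$ be generated by Algorithm 3.2 with at most $q$ false reports per round.*

(i) *For every $n\ge1$, all but at most $2q$ of the indices $\ell\le m_n$ satisfy*
$$r_\ell(w_n)\le\max\{\kappa,R/\sqrt\mu\}\sqrt{\Lambda_n/n}.$$

(ii) *If $\hat x$ is $2q$-stable, then $\{w_n\}$ converges strongly to $\hat x=P_\Gamma g(\hat x)$.*

*Proof.* (i) Summing (9) gives $\mu\sum_{k=n}^{2n-1}\|d_k\|^2\le R^2\Lambda_n$. Hence $\min_{W_n}e\le R\sqrt{\Lambda_n/(\mu n)}$, and
$$e(y)\le\max\{\kappa,R/\sqrt\mu\}\sqrt{\Lambda_n/n}\qquad\forall y\in L_n.\tag{11}$$
The round at $w_n$ included all $\ell\le m_n$. Apart from the false reports and the $q$ longest ones, every report in it was correct and had norm at most $e(w_n)$. This proves (i).

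(ii) By Lemma 4.4, for large $n$ there are $z_n\in L_n$ with $z_n\to\hat x$. Put $\eta=1-\rho$ and
$$\theta_n=\max_{y\in L_n}\Big(2\langle Gz_n,z_n-y\rangle-\frac\eta2\|z_n-y\|^2\Big).$$
The choice $y=z_n$ shows that $\theta_n\ge0$. We claim that $\theta_n\to0$.

Let $y_n$ attain the maximum. Since $\theta_n\ge0$, we have $\|z_n-y_n\|\le4\|Gz_n\|/\eta$. Thus $\{y_n\}$ is bounded, although the union of the lists $L_n$ need not be. Choose a subsequence along which $\theta_n$ tends to its upper limit and $y_n\rightharpoonup y$. As $\alpha_n\to0$, we have $\Lambda_n/n\to0$, so $e(y_n)\to0$ by (11). Lemma 4.2 gives $y\in\Gamma^{(2q)}$, and (4) yields
$$\limsup\theta_n\le2\langle G\hat x,\hat x-y\rangle\le0.$$
This proves the claim.

Since $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2$, every $y\in L_n$ satisfies
$$\psi(z_n,y)=2\langle Gz_n,z_n-y\rangle-\langle Gz_n-Gy,z_n-y\rangle\le\theta_n-\frac\eta2\|z_n-y\|^2.$$
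Using the antisymmetry of $\psi$ and then (5), we obtain
$$\frac\eta2\|z_n-w_n\|^2-\theta_n\le\psi(w_n,z_n)\le\max_{y\in L_n}\psi(w_n,y)\le\max_{y\in L_n}\psi(z_n,y)\le\theta_n.$$
Therefore $\|z_n-w_n\|^2\le4\theta_n/\eta\to0$, and $w_n\to\hat x$. □

For $q=0$ the tree is a single sequence and stability is automatic. Theorem 4.5 then gives the conclusion of [4, Theorem 4.3], by a different iteration and with no additional hypothesis on the problem.

**Corollary 4.6.** *In Theorem 4.5, take $\alpha_n=1/(n+2)$ and $\delta_n=0$, and put $\bar R=\max\{\kappa,R\}$. Let $q\ge1$ and $K\ge(q+1)^2$. The last output $w_n$ available after $K$ rounds satisfies*
$$r_\ell(w_n)\le4\bar R\sqrt{\frac{\log(q+1)}{\log K}}$$
*for all but at most $2q$ indices $\ell\le m_n$. For $q=0$ the corresponding bound is $O(\bar R/\sqrt K)$.*

*Proof.* Here $\mu=1/2$ and $\Lambda_n\le2$, so the bound in Theorem 4.5(i) is at most $2\bar R/\sqrt n$. Computing $w_n$ takes $\sum_{k<2n}(q+1)^k$ rounds. This equals $2n$ if $q=0$, and is at most $(q+1)^{2n}$ otherwise. In the latter case,
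$$n\ge\Big\lfloor\frac{\log K}{2\log(q+1)}\Big\rfloor\ge\frac{\log K}{4\log(q+1)}.\qquad\square$$

When the faults do not move, most of the tree can be discarded. Attach to each node a set $J$ of suspected indices, empty at the root. In Step 2, sort only the reports with indices outside $J$, and create children from the longest $q+1-|J|$ of them. The child created from the $h$-th report adds the indices of the preceding $h-1$ reports to $J$. The definition of $e(x)$ is unchanged.

**Corollary 4.7.** *Suppose that all false reports come from one unknown set of at most $q$ constraints. Then Theorem 4.5 holds for this pruned algorithm, and $w_n$ costs at most $(2n)^{q+1}$ rounds. With the parameters of Corollary 4.6, the residual bound is $O(\bar RK^{-1/(2q+2)})$.*

*Proof.* Let $Z$ be the set of faulty indices. At a node with $J\subset Z$, the longest report from outside $Z$ creates a child whose suspected set is again contained in $Z$. This report is correct and has norm at least $e(x)$. So a clean branch exists, and the proof of Theorem 4.5 applies.

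The nodes of level $k$ correspond to $k$-tuples of nonnegative integers with sum at most $q$. The number of rounds is thus
$$\sum_{k<2n}\binom{k+q}{q}=\binom{2n+q}{q+1}\le(2n)^{q+1}.\qquad\square$$

### 4.2 Sharpness of the condition and of the rate

Say that a method *solves* a problem if its outputs converge weakly to the viscosity solution for every way of giving at most $q$ false reports per round. For a randomized method we require this almost surely. The next proof adapts the usual indistinguishability argument (compare [8]).

**Theorem 4.8.** *Let $\mathcal P$ be a problem with $\Gamma\ne\emptyset$ for which the endpoint condition holds everywhere and $\hat x$ is not $2q$-stable. There is a problem $\mathcal P'$, with the same $H$ and $g$, that satisfies (3) and has a $2q$-stable solution, such that no method solves both $\mathcal P$ and $\mathcal P'$.*

*In particular, when $\Gamma\ne\emptyset$ and the endpoint condition holds everywhere, Algorithm 3.2 with (A1)–(A2) solves the problem if and only if $\hat x$ is $2q$-stable.*

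*Proof.* Necessarily $q\ge1$. Since (4) fails, there is a set $J$ of exactly $2q$ indices such that the viscosity solution $x'$ over the closed convex set $E=\bigcap_{\ell\notin J}\Gamma_\ell$ differs from $\hat x$.

Form $\mathcal P'$ by replacing each constraint in $J$ by $\{x'\}$. For a fixed point constraint, use the constant mapping $x'$. For an equilibrium constraint, use $H_i=H$, $A_i=I$, $C_i=\{x'\}$ and zero bifunctions.

The only solution of $\mathcal P'$ is $x'$. Any other point violates all $2q$ new constraints, so if it violates at most $2q$ constraints in total, it belongs to $E$. Since $x'=P_Eg(x')$, the point $x'$ is $2q$-stable for $\mathcal P'$.

Split $J$ into two sets $J_1,J_2$ of size $q$. Answer the indices in $J_1$ according to $\mathcal P'$, and all other indices according to $\mathcal P$. For $\mathcal P$, only reports in $J_1$ can be false. For $\mathcal P'$, only reports in $J_2$ can be false. The same outputs would therefore have to converge weakly to both $\hat x$ and $x'$, which is impossible. The last assertion follows because Algorithm 3.2 solves $\mathcal P'$ by Theorem 4.5. □

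The exponential growth of the tree cannot be avoided either.

**Theorem 4.9.** *Let $\dim H=\infty$, $q\ge1$, $R>0$, $g\equiv0$ and $x_0=0$. Consider the problems in the setting of Section 3 whose only nontrivial constraints are $2q+1$ single-valued $0$-demicontractive mappings, all with the same unique fixed point $p$, where $\|p\|\le R$. Their solutions are $2q$-stable. Let a method output $w$ after at most $K\ge1$ rounds.*

(i) *For every randomized method there are such a problem and an admissible reporting rule for which, with probability at least $1/2$, all $2q+1$ residuals at $w$ are at least*
$$\frac{R}{70\sqrt{\log(2K+2)}}.$$

(ii) *If the method is deterministic and $K\ge(q+1)^{q+1}$, there are such a problem and admissible reports for which all $2q+1$ residuals at $w$ are at least*
$$\frac{R}{240}\sqrt{\frac{\log(q+1)}{\log K}}.$$

*Proof.* Stability holds because $\Gamma^{(2q)}=\{p\}$. Number the nontrivial constraints $1,\dots,2q+1$. All others equal $H$ and report zero.

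Both parts use the following construction. Suppose that $f_\ell:Y_\ell\to H$, where $Y_\ell\subset H$, has norm bounded away from zero and satisfies
$$\langle f_\ell(x),x-p\rangle\ge\|f_\ell(x)\|^2\qquad\forall x\in Y_\ell.\tag{12}$$
Put $d_\ell=f_\ell$ on $Y_\ell$, put $d_\ell(x)=x-p$ elsewhere, and let $S_\ell=I-2d_\ell$. Then $p\notin Y_\ell$, $\mathrm{Fix}(S_\ell)=\{p\}$ and $\|S_\ell x-p\|\le\|x-p\|$. Moreover, $d_\ell(x_n)\to0$ forces $x_n\to p$, so $I-S_\ell$ is demiclosed at zero. With demicontractive constant $0$, the correction of $S_\ell$ is $d_\ell$.

(i) Put
$$m=\lceil72\log(2K+2)\rceil,\qquad h=R/\sqrt m,\qquad\varepsilon=h/8.$$
Take $m$ mutually orthogonal planes. In the $b$-th plane choose unit vectors $\xi_{b,1},\xi_{b,2},\xi_{b,3}$ with pairwise inner products $-1/2$. Let
$$p=h\sum_{b=1}^m\xi_{b,\pi_b},$$
where the $\pi_b$ are independent and uniform in $\{1,2,3\}$. Then $\|p\|=R$. Divide the constraints into three groups of sizes $q$, $q$ and $1$. We define vectors $f_\ell(x)$ of norm $\varepsilon$ that do not depend on $p$.

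*Case A: some $b$ satisfies $\langle x,\xi_{b,k}\rangle\ge-h/4$ for $k=1,2,3$.* Take the first such $b$, and put $f_\ell(x)=\varepsilon\xi_{b,k}$ for $\ell$ in group $k$. If $k\ne\pi_b$, then $\langle\xi_{b,k},x-p\rangle\ge h/4$. The inequality in (12) therefore fails for at most one group.

*Case B: every $b$ has an index $k_b$ with $\langle x,\xi_{b,k_b}\rangle<-h/4$.* Take the first such index for each $b$, and put
$$\xi(x)=-m^{-1/2}\sum_b\xi_{b,k_b},\qquad f_\ell(x)=\varepsilon\xi(x)\quad\text{for all }\ell.$$
Then $\langle\xi(x),x\rangle>R/4$. Call $x$ *exposed* if it falls under Case B and $\langle\xi(x),p\rangle>R/8$. At a point of Case B that is not exposed, the inequality in (12) holds for every $\ell$.

For fixed $x$ in Case B, the variable $\langle\xi(x),p\rangle$ is a sum of $m$ independent centered terms, each ranging over an interval of length $3R/(2m)$. By Lemma 2.5, any fixed point $x\in H$ is exposed with probability at most $e^{-m/72}\le1/(2K+2)$.

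Let $Y_\ell$ be the set on which the inequality in (12) holds, and construct $S_\ell$ as above. Report correctly at exposed points, and report $f_\ell(x)$ elsewhere. At most $q$ reports per round are false. At a point $x$ that is not exposed, (12) holds for some $\ell$, so $\|x-p\|\ge\varepsilon$. All $2q+1$ residuals at such a point are therefore at least $\varepsilon$.

Fix the random choices of the method and run it with the reports $f_\ell$ at every point. Its queries and output do not depend on $p$. With probability at least $1/2$, none of these at most $K+1$ points is exposed, and then the actual run coincides with this one. Averaging over the random choices of the method gives one value of $p$ for which the failure probability is at least $1/2$. Finally, $m\le73\log(2K+2)$ and $8\sqrt{73}<70$.

(ii) Put $M=q+1$. If $M<256$, the assertion follows from (i), since $2K+2\le K^2$ and $70\sqrt{2\log256}<240$. Let $M\ge256$. We use a resisting oracle in the manner of [24]. Put
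$$m=\Big\lceil\frac{16\log K}{\log M}\Big\rceil\ge16M,\qquad h=\frac R{\sqrt{2m}},\qquad\varepsilon=\frac h2,\qquad\tau=\frac h{\sqrt K}.$$
Choose orthonormal vectors $\xi_{b,k}$ for $b\le m$ and $k\le M$. For $\ell\le M$, define $f_\ell(x)$ as follows.

*Case A: some $b$ satisfies $\langle x,\xi_{b,k}\rangle\le h/2$ for all $k$.* Let $b(x)$ be the first such $b$, and put $f_\ell(x)=-\varepsilon\xi_{b(x),\ell}$.

*Case B: every $b$ has an index $k_b$ with $\langle x,\xi_{b,k_b}\rangle>h/2$.* Take the first such indices, and put $f_\ell(x)=\varepsilon\xi(x)$, where $\xi(x)=m^{-1/2}\sum_b\xi_{b,k_b}$.

Whenever a new point $x$ is queried, choose a unit vector $\zeta(x)$ orthogonal to $x$, to all $\xi_{b,k}$ and to all earlier vectors $\zeta$. For the remaining $q$ constraints put $f_\ell(x)=-\tau\zeta(x)$. Run the method with the reports $f_\ell$. Let $Y$ be the set of queried points and $w$ the output.

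For a point in Case B, the proportion of $\pi\in\{1,\dots,M\}^m$ with $\pi_b=k_b$ for more than $m/4$ indices is at most
$$2^mM^{-m/4}\le M^{-m/8}\le K^{-2}.$$
Since $K+1<K^2$, some $\pi$ has at most $m/4$ agreements for every point of $Y\cup\{w\}$ in Case B. Let $\mathcal B$ consist of the pairs $(b,\pi_b)$, together with all pairs $(b(w),k)$ if $w$ falls under Case A. Define
$$p=h\sum_{(b,k)\in\mathcal B}\xi_{b,k}+\tau\sum_{x\in Y}\zeta(x).$$
Then $\|p\|^2\le(m+M)h^2\le R^2$. The inequality in (12) holds in the following situations.

- In Case A it holds for $\ell=\pi_{b(x)}$. If $x=w$, it holds for all $\ell\le M$.
- At a point of $Y\cup\{w\}$ in Case B it holds for all $\ell\le M$, because $\langle\xi(x),x-p\rangle\ge h(m/4-1)/\sqrt m\ge\varepsilon$.
- At $x\in Y$ it holds for all $\ell>M$, because $\langle-\tau\zeta(x),x-p\rangle=\tau^2$.

For $\ell\le M$, let $Y_\ell$ be the set on which the inequality holds. For $\ell>M$, let $Y_\ell=Y\setminus\{w\}$. Construct the mappings $S_\ell$ as above.

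At a query other than $w$, the last $q$ reports and at least one of the first $M$ were correct. At $w$, if it was queried, the first $M$ reports were correct. The run was therefore admissible. The first $M$ residuals at $w$ equal $\varepsilon$, and the others equal $\|w-p\|\ge\varepsilon$. Since $m\le17\log K/\log M$, we have $\varepsilon\ge\frac R{12}\sqrt{\log M/\log K}$. □

On these problems, Corollary 4.6 applies with $\kappa=R$ and with $m_0$ large enough to include all nontrivial constraints. It matches part (ii) up to an absolute constant.

### 4.3 Strong convergence without stability or consistency

**Theorem 4.10.** *Suppose that the endpoint condition holds at some point $p\in\Gamma^{(s)}$, and that at most $q$ reports per round are false. Then Algorithm 3.3 is well defined, and $\{w_n\}$ converges strongly to a point $\bar x$ with*
$$\bar x\in\Gamma^{(2q+s)},\qquad\|\bar x-u\|^2\le\|p-u\|^2+\sigma.$$
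*Under these hypotheses, no method can guarantee a limit that violates fewer than $2q+s$ constraints.*

*Proof.* Among any $q+s+1$ reports of a round, one is correct and comes from a constraint satisfied by $p$. By (7) and induction, there is always a leaf whose polyhedron contains $p$. Thus $V_n(\mathrm{root})\le\|p-u\|^2$.

At an internal node, $V_n$ is the minimum of its values at the children. A child satisfying (6) therefore exists whenever $V_n(t)$ is finite, and passing to it increases $V_n$ by at most $\sigma_k$. Consequently, if the $n$-th descent passes through a node $t$ of depth $k$, then
$$v(t_n)\le V_n(t)+2^{-k}\sigma.\tag{13}$$
For the same reason, $V_n\le B:=\|p-u\|^2+\sigma$ along the whole descent. In particular, $w_n$ is well defined.

We next construct a branch $c_0,c_1,\dots$ such that, for each $k$, all sufficiently late descents pass through $c_k$. Let $c_0$ be the root, and suppose that $c_k$ has been found. It is internal from some time on.

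Polyhedra shrink along branches, so $V_n(t)$ is nondecreasing in $n$ for every node $t$. Hence $\sigma_k\lceil V_n(c_k)/\sigma_k\rceil$ is a bounded nondecreasing sequence of multiples of $\sigma_k$, and it is eventually constant. From then on, the set of children of $c_k$ satisfying (6) can only shrink, and it is never empty. Its first element is therefore eventually constant, and we call it $c_{k+1}$.

The values $v(c_k)$ are nondecreasing and have a limit $v_*\le B$. If $t'$ descends from $t$ and $\Pi_{t'}\ne\emptyset$, then (2) gives
$$\|x_{t'}-x_t\|^2\le v(t')-v(t).\tag{14}$$
Thus $\{x_{c_k}\}$ is a Cauchy sequence. Its limit $\bar x$ satisfies $\|\bar x-u\|^2=v_*\le B$.

Fix $k$ and let $n$ be large. The current tree is finite, so one of $c_k,c_{k+1},\dots$ is a leaf. Hence $V_n(c_k)\le v_*$. By (13) and (14),
$$\|w_n-x_{c_k}\|^2\le v_*-v(c_k)+2^{-k}\sigma.$$
Letting first $n\to\infty$ and then $k\to\infty$ shows that $w_n\to\bar x$.

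Let $d$ be the report that created $c_{k+1}$. Then $\langle d,x_{c_k}-x_{c_{k+1}}\rangle\ge\|d\|^2$, so $\|d\|\le\|x_{c_k}-x_{c_{k+1}}\|\to0$. Since $d$ was one of the $q+s+1$ longest reports at $x_{c_k}$, Lemma 4.2 gives $\bar x\in\Gamma^{(2q+s)}$.

For the last assertion, take $H=\mathbb R$ and $2q+2s$ nontrivial constraints. Let the first $q+s$ report as the constant mapping $0$, and the others as the constant mapping $1$. These reports are admissible for a problem with $2q+s$ constraints $\{0\}$ and $s$ constraints $\{1\}$. They are also admissible for a problem with the two numbers interchanged. Both problems satisfy the hypothesis, and any point violates at least $2q+s$ constraints in one of them. □

## 5 Application

### 5.1 Split variational inequalities with unreliable or conflicting outputs

Let $B_i:C_i\to H_i$ be monotone and hemicontinuous, and write
$$VI(C_i,B_i)=\{x\in C_i:\ \langle B_ix,y-x\rangle\ge0\ \ \forall y\in C_i\}.$$
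The bifunctions $F_i(x,y)=\langle B_ix,y-x\rangle$ and $\phi_i=0$ satisfy Assumption 2.1. Taking $S_j=I$ in Theorems 4.5 and 4.10 gives the following result.

**Corollary 5.1.** *Suppose that each of the countably many conditions $A_ix\in VI(C_i,B_i)$ has a solution, and that at most $q$ reports per round are false.*

(i) *If the conditions have a common solution and deleting any $2q$ of them leaves the viscosity solution unchanged, then Algorithm 3.2 with (A1)–(A2) converges strongly to that viscosity solution.*

(ii) *If some point satisfies all but at most $s$ of the conditions, then Algorithm 3.3 converges strongly to a point satisfying all but at most $2q+s$ of them.*

For $B_i=0$ and $q=0$, part (ii) concerns split feasibility with a prescribed number of permitted violations. Nonconvex requirements of this kind arise as dose-volume constraints in radiation therapy [25].

## 6 Examples

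The examples are analytic. In each of them the bifunctions vanish, and the constraints not mentioned are trivial. The first shows that discarding the longest reports cannot replace branching.

**Example 6.1.** Let $H=\mathbb R^2$, $g\equiv0$ and $q=1$. Impose $\langle\nu_i,x\rangle=0$ for
$$\nu_1=(1,0),\qquad\nu_{2,3}=(1/2,\pm\sqrt3/2),\qquad\nu_4=(0,1).$$
Every nonzero point violates at least three constraints. So $\hat x=0$ is $2$-stable, and Algorithm 3.2 converges to it.

At a point $x\neq0$ on the first axis, the corrections satisfy $d_1=x$, $\|d_2\|=\|d_3\|=\|x\|/2$ and $d_2+d_3=x/2$. Let the fourth constraint report $-3x/4$. Discarding the longest report and averaging the other three gives $-x/12$. The resulting viscosity iteration is
$$x_{n+1}=(1-\alpha_n+\mu_n/12)x_n,$$
which is unbounded under (A1).

**Example 6.2.** Let $H=L^2(0,1)$ and $x^\dagger\in H$. Impose the moment conditions
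$$\int_0^1t^ix(t)\,dt=\int_0^1t^ix^\dagger(t)\,dt,\qquad i\ge1.$$
If $x$ satisfies them for all $i\ge i_0$, then $t^{i_0}(x-x^\dagger)$ is orthogonal to every polynomial, so $x=x^\dagger$. Thus $\Gamma^{(m)}=\{x^\dagger\}$ for every $m$, and Theorem 4.5 applies for every $q$.

No error bound holds here. Indeed, let $\{y_k\}$ be an orthonormal sequence supported in $[0,1/2]$. The distance from $x^\dagger+y_k$ to the $i$-th constraint is at most $\sqrt{2i+1}\,2^{-i}$, and it tends to zero for each fixed $i$. The supremum of these distances therefore tends to zero, while the distance to $\Gamma$ remains $1$.

**Example 6.3.** Let $H=\mathbb R$ and $g\equiv0$, and impose $x\in[1,1+i]$ for $i\ge1$. Deleting the first constraint changes $\Gamma$. Nevertheless, $\hat x=1$ is $m$-stable for every $m$. Stability is thus strictly weaker than redundancy of the feasible set.

## 7 Conclusion

The strong convergence established in [4] can be retained when $q$ evaluations in every round are arbitrary. Under the endpoint condition, the exact requirement is that the viscosity solution survive the deletion of any $2q$ constraints. Without this requirement, one can still converge strongly to a point that violates at most $2q$ constraints.

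For $q\ge1$ moving faults, the optimal deterministic residual after a large number $K$ of rounds has order $\sqrt{\log(q+1)/\log K}$ in infinite dimension. The lower bounds use discontinuous demicontractive mappings, and we do not know whether a faster rate is possible when every constraint is given by a resolvent. Both algorithms need a known bound $q$ and store a growing tree.
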